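\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\var}{\mathrm{Var}}
\newcommand{\are}{\mathrm{ARE}}
\newcommand{\dto}{\stackrel{d}{\to}}

\begin{document}

\title{Precision Gain from Adjustment in Group Sequential Trial Designs: An Elementary Proof of the Formula of Qian, Rosenblum, and Qiu}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At an interim analysis of a randomized trial, some participants have provided only baseline variables or a short-term outcome. Qian, Rosenblum, and Qiu (2019) found a formula for the largest asymptotic precision gain available from adjusting for these variables. It rests on a variance lower bound, which they obtained from semiparametric efficiency theory. We prove the bound and the formula from first principles. We split the weighted outcome into four uncorrelated terms, use three of them to perturb the data generating distribution, and apply the Cauchy--Schwarz inequality once. The proof needs no efficient influence function, tangent space, likelihood expansion, or convolution theorem. It covers all regular estimators, whether or not they are asymptotically linear, and allows arbitrary short-term outcomes and either random or fixed censoring patterns.
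\end{abstract}

\section{Introduction}

In a group sequential trial with a delayed primary outcome, interim analyses take place while some participants are still being followed. Their baseline variables, and sometimes a short-term outcome, are already known. For example, in the stroke trial studied by \citet{QRQ}, disability is assessed at 30 days, while the primary outcome is disability at 180 days.

The main result of \citet[Theorem 2]{QRQ} gives the asymptotic relative efficiency of an efficient estimator of the average treatment effect, compared to the difference in sample means. Its substance is a lower bound on the asymptotic variance of every regular, asymptotically linear (RAL) estimator, which is their Lemma 1. They prove this bound by regarding censoring as a time-dependent treatment, quoting the efficient influence function for that problem when the short-term outcome is binary, and computing its variance through a series of covariance lemmas.

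Bounds of this type are usually derived in one of two ways. One is to describe all influence functions and find the best by projection; see, e.g., \citet{RRZ,DTL,TD}. The other is to describe the tangent space and verify that it contains a proposed gradient; see, e.g., \citet{Hahn,KM}. Both ways then need local asymptotic normality, together with Le Cam's third lemma or the convolution theorem, to reach a conclusion about estimators \citep[Chapter 25]{vdV}.

Two papers are closer to our argument. \citet[Sections 3.2--3.3]{Berrett} studies means of incomplete data, including monotone missingness patterns. He perturbs the full-data distribution in a least favorable direction and applies local asymptotic minimax theory. \citet{LS} bound the variance of locally unbiased estimators in sequential experiments by working along one least favorable submodel. A bound on finite-sample variances does not by itself give what is needed here, since the limit distribution of an estimator can have a smaller variance than the estimator does.

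We give a direct proof of both the lower bound and the formula. Its ingredients are classical. Bounded linear perturbations of a density appear in \citet[Chapter 25]{vdV}, and their effect on incomplete data is described by \citet{Berrett}. The Cauchy--Schwarz step is that of \citet{Ham} and \citet{CR}, which \citet{TK} extend to obtain local minimax bounds. Our contribution is to combine these so that no efficiency theory is needed, using two observations. First, under randomization the treatment effect is an ordinary mean, and a single orthogonal decomposition supplies the perturbation, its likelihood ratio, and every term of the formula. Second, applying the Hammersley--Chapman--Robbins argument to a bounded function of the estimator lets regularity take the place of unbiasedness. The proof of the lower bound then does not even use the central limit theorem.

Section~\ref{sec:notation} describes the setting. Section~\ref{sec:gain} states the results and explains the idea of the proof. Section~\ref{sec:estimator} shows that the bound is attained, and Section~\ref{sec:discussion} discusses scope and limitations. Complete proofs are in the Supplementary Material at the end of the paper.

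\section{Notation and Assumptions} \label{sec:notation}

The full data of a participant are $X=(W,A,L,Y)$, consisting of baseline variables $W$, study arm $A\in\{0,1\}$, a short-term outcome $L$, and a real-valued primary outcome $Y$. Both $W$ and $L$ may be arbitrary random vectors. The $n$ enrolled participants have independent full data $X_1,\dots,X_n$ with common distribution $P$. A subscript $a\in\{0,1\}$ on $E$ or $\var$ means conditioning on $A=a$. For the quantities below to be defined, we need $E(Y^2)<\infty$ and
\[
S=\var_0(Y)+\var_1(Y)>0.
\]
The estimand is $\Delta=\Delta(P)=E_1(Y)-E_0(Y)$.

Fix an analysis time. Let $C_i^L$ and $C_i^Y$ indicate that $L_i$ and $Y_i$ have been measured, and let $C$ be the array of all these indicators. The observed data are $C$, all pairs $(W_i,A_i)$, and the measured outcomes.

\begin{assumption}[Randomization] \label{a1}
$P(A=1\mid W)=1/2$ almost surely.
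\end{assumption}
\begin{assumption}[Independent Censoring] \label{a2}
$C$ is independent of $(X_1,\dots,X_n)$.
\end{assumption}
\begin{assumption}[Monotone Censoring] \label{a3}
$C_i^Y\le C_i^L$ for every $i$.
\end{assumption}

Put $n_l=\sum_i C_i^L$ and $n_y=\sum_i C_i^Y$. Throughout, $n_l/n\to p_l$ and $n_y/n\to p_y>0$ in probability. This includes the model of \citet{QRQ}, in which the pairs $(C_i^L,C_i^Y)$ are independent and identically distributed. It also includes patterns fixed by an enrollment schedule. The model places no other restriction on $P$.

An estimator is regular if the limit distribution of its normalized error is unaffected by perturbations of order $n^{-1/2}$ along smooth parametric submodels \citep{BKRW}. We use this only for submodels $dP_t=(1+tg)\,dP$, where $g$ is a bounded function of $X$, $|t|$ is small, and the distribution of $C$ is held fixed. Thus, for a regular estimator $\widehat\Delta$, there is a random variable $T$ such that, for each such submodel satisfying Assumption~\ref{a1} and each real $h$,
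\begin{equation}
\sqrt n\,\{\widehat\Delta-\Delta(P_{h/\sqrt n})\}\dto T\qquad\text{under }P_{h/\sqrt n}. \label{eq:regular}
\end{equation}
These submodels preserve null sets, so binary outcomes stay binary and continuous outcomes stay continuous.

The asymptotic variance of $\widehat\Delta$ is $\var(T)$, taken to be infinite if $E(T^2)=\infty$. Every RAL estimator satisfies \eqref{eq:regular} with $T$ normal. The asymptotic relative efficiency (ARE) of one estimator compared to a second is the asymptotic variance of the second divided by that of the first. The unadjusted estimator is the mean of the measured primary outcomes in arm 1 minus the corresponding mean in arm 0.

\section{Largest Achievable Precision Gain} \label{sec:gain}

\subsection{Variance Bound and Formula for Relative Efficiency}

The following lemma contains Lemma 1 of \citet{QRQ}.

\begin{lemma} \label{lem:bound}
Under Assumptions \ref{a1}--\ref{a3}, every estimator satisfying \eqref{eq:regular}, and in particular every RAL estimator of $\Delta$, has asymptotic variance at least
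\begin{align}
V={}&\var\{E_1(Y\mid W)-E_0(Y\mid W)\}
+\frac{2}{p_l}\sum_{a=0}^1\var_a\{E_a(Y\mid L,W)-E_a(Y\mid W)\}\nonumber\\
&+\frac{2}{p_y}\sum_{a=0}^1\var_a\{Y-E_a(Y\mid L,W)\}. \label{eq:V}
\end{align}
\end{lemma}

As in that paper, a RAL estimator is called efficient when its asymptotic variance is $V$. Treatment effect heterogeneity and the prognostic values of $W$ and $L$ are measured by
\begin{gather*}
\gamma=\frac1S\var\{E_1(Y\mid W)-E_0(Y\mid W)\},\qquad
R^2_W=\frac1S\sum_{a=0}^1\var\{E_a(Y\mid W)\},\\
R^2_{L\mid W}=\frac1S\sum_{a=0}^1\var_a\{E_a(Y\mid L,W)-E_a(Y\mid W)\}.
\end{gather*}

\begin{theorem}[Qian, Rosenblum, and Qiu] \label{thm:main}
Under Assumptions \ref{a1}--\ref{a3}, at any analysis time, every efficient RAL estimator of $\Delta$ has, compared to the unadjusted estimator,
\begin{equation}
\are=\frac{1}{1+(p_y/2)\gamma-R^2_W-(1-p_y/p_l)R^2_{L\mid W}}. \label{eq:are}
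\end{equation}
Both sides are read as $\infty$ if $V=0$.
\end{theorem}

\subsection{Intuition for the Proof}

Let $Z=(4A-2)Y$. Every distribution $Q$ in the model has $\Delta(Q)=E_Q(Z)$. Reveal $W,A,L,Y$ in this order, and record how the conditional mean of $Z$ changes:
\begin{equation}
\begin{aligned}
U_W&=E(Z\mid W)-E(Z), & U_A&=E(Z\mid W,A)-E(Z\mid W),\\
U_L&=E(Z\mid W,A,L)-E(Z\mid W,A),\qquad & U_Y&=Z-E(Z\mid W,A,L).
\end{aligned} \label{eq:U}
\end{equation}
These increments sum to $Z-\Delta$. Each has mean zero given the variables revealed before it, so they are uncorrelated. Write $v_j=E(U_j^2)$. As checked in Section~\ref{app:decomp}, the three terms of \eqref{eq:V} are those of
\begin{equation}
V=v_W+\frac{v_L}{p_l}+\frac{v_Y}{p_y}. \label{eq:Vshort}
\end{equation}

Randomization forces $U_A$ to have mean zero throughout the model, so its mean need not be estimated. The means of $U_W$, $U_L$, and $U_Y$ must be estimated from $n$, $n_l$, and $n_y$ participants, which suggests the variance $V/n$.

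To see why no estimator does better, suppose for the moment that $Y$ is bounded, and perturb $P$ in the direction
\[
g=U_W+U_L/p_l+U_Y/p_y.
\]
Because $U_A$ is left out, randomization is preserved. A step of size $h/\sqrt n$ moves $\sqrt n\,\Delta$ by exactly $hV$, and a regular estimator must follow this shift. Meanwhile, the likelihood ratio of the observed data has limiting variance at most $e^{h^2V}-1$. The Cauchy--Schwarz inequality gives
\[
(hV)^2\le\var(T)\,(e^{h^2V}-1),
\]
and letting $h\to0$ gives $V\le\var(T)$. Section~\ref{app:bound} carries this out, with a truncation to allow unbounded $Y$.

\subsection{Impact of Baseline Variables and a Short-term Outcome}

The asymptotic fraction of the sample size saved by adjustment is, by \eqref{eq:are},
\[
1-\frac1{\are}=\Big(R^2_W-\frac\gamma2\Big)+(1-p_y)\frac\gamma2+\Big(1-\frac{p_y}{p_l}\Big)R^2_{L\mid W}.
\]
Expanding the variances shows that the first term equals $\var\{E_1(Y\mid W)+E_0(Y\mid W)\}/(2S)$. All three terms are therefore nonnegative, so $\are\ge1$ and $\gamma\le2R^2_W$.

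The comparison in Section 3.4 of \citet{QRQ} follows. If $(R^2_W,R^2_{L\mid W})=(q,0)$ with $q>0$, the saving is $q-p_y\gamma/2\ge(1-p_y)q$. If $(R^2_W,R^2_{L\mid W})=(0,q)$, it is $(1-p_y/p_l)q\le(1-p_y)q$. The two savings agree exactly when $p_l=1$ and the first case has $\gamma=2q$.

\section{Estimator that Attains the Bound} \label{sec:estimator}

Theorem~\ref{thm:main} does not depend on this section, whose purpose is to show that $V$ is sharp. Fix versions of the regression functions $E_a(Y\mid W)$ and $E_a(Y\mid L,W)$ under $P$, chosen bounded if $Y$ is bounded. The increments \eqref{eq:U} are then fixed functions of $X$. Average each of $U_W,U_L,U_Y$ over the participants for whom it is observed:
\[
\widehat\Delta^*=\frac1n\sum_i\{E_1(Y\mid W_i)-E_0(Y\mid W_i)\}
+\frac1{n_l}\sum_iC_i^LU_{L,i}+\frac1{n_y}\sum_iC_i^YU_{Y,i}.
\]
The terms of the first sum are $\Delta+U_{W,i}$, and an empty average is set to zero. This is an augmented inverse probability weighted estimator \citep{RRZ} whose working regressions are correct at $P$.

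\begin{proposition} \label{prop:attain}
Under Assumptions \ref{a1}--\ref{a3}, $\widehat\Delta^*$ is asymptotically linear at $P$. Let $Q_n$ be any distributions in the model that converge to $P$ in total variation and under which $U_W^2,U_L^2,U_Y^2$ are uniformly integrable. Then $\sqrt n\{\widehat\Delta^*-\Delta(Q_n)\}\dto N(0,V)$ under $Q_n$.
\end{proposition}

Uniform integrability holds for all the sequences in \eqref{eq:regular}, and for every sequence when $Y$ is bounded. For unbounded $Y$ some such condition is unavoidable, since a mean is not continuous in total variation.

\section{Discussion} \label{sec:discussion}

The standard derivations find the best influence function and then use general asymptotic theory to show that no estimator improves on it. Here the first task is replaced by writing down \eqref{eq:U}, and the second by computing the second moment of a product of independent factors. Both arms are handled together, and $L$ need not be binary. Unequal allocation and the mean in a single arm require only a different $Z$; see Section~\ref{app:general}.

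The argument is short because the estimand is linear in the full-data distribution and the missingness patterns are nested. With nonmonotone patterns, conditioning on the observed data no longer just deletes increments, and the bound is in general the value of an optimization problem \citep{Berrett}. Our argument bounds the variance of the limit distribution, which is all that Theorem~\ref{thm:main} requires, but it does not give the finer description provided by the convolution theorem. Lastly, $\widehat\Delta^*$ uses the true regression functions. For an estimator that fits them from data, see Section 4 of \citet{QRQ}.

\appendix
\numberwithin{equation}{section}

\section*{Supplementary Material}

Sections \ref{app:decomp}--\ref{app:main} form the complete proof of Lemma~\ref{lem:bound} and Theorem~\ref{thm:main}. Section~\ref{app:attain} proves that the bound is attained, and Section~\ref{app:general} treats other allocation ratios and estimands. No result from the references is used. Expectations are under $P$ unless another distribution is indicated.

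\section{Proofs}

\subsection{Variances of the Increments} \label{app:decomp}

Assumption~\ref{a1} gives $E(Z\mid W)=E_1(Y\mid W)-E_0(Y\mid W)$. Hence
\begin{equation}
\begin{aligned}
U_W&=E_1(Y\mid W)-E_0(Y\mid W)-\Delta,\\
U_A&=(2A-1)\{E_1(Y\mid W)+E_0(Y\mid W)\},\\
U_L&=(4A-2)\{E(Y\mid W,A,L)-E(Y\mid W,A)\},\\
U_Y&=(4A-2)\{Y-E(Y\mid W,A,L)\}.
\end{aligned} \label{eq:explicit}
\end{equation}
If a variable $D$ has mean zero in each arm, then $E\{(4A-2)^2D^2\}=2\sum_a\var_a(D)$. Applying this to $U_L$ and $U_Y$ shows that \eqref{eq:V} and \eqref{eq:Vshort} agree term by term. Applying it to $U_L+U_Y$ gives
\[
v_L+v_Y=2\sum_a\var_a\{Y-E_a(Y\mid W)\}=2\sum_a\big[\var_a(Y)-\var\{E_a(Y\mid W)\}\big],
\]
by the law of total variance and the independence of $A$ and $W$. Therefore
\begin{equation}
v_W=S\gamma,\qquad v_L=2SR^2_{L\mid W},\qquad v_Y=2S(1-R^2_W-R^2_{L\mid W}). \label{eq:v}
\end{equation}

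\subsection{Proof of Lemma \ref{lem:bound}} \label{app:bound}

\begin{proof}
We may assume $E(T^2)<\infty$. Fix $k>0$, and define $u_W,u_L,u_Y$ as in \eqref{eq:U} with $Z\mathbf 1(|Z|\le k)$ in place of $Z$. They are bounded and uncorrelated, and each has mean zero given the earlier variables. Put
\[
g=u_W+\frac{u_L}{p_l}+\frac{u_Y}{p_y},\qquad
b_k=E(gZ),\qquad
V_k=E(u_W^2)+\frac{E(u_L^2)}{p_l}+\frac{E(u_Y^2)}{p_y}.
\]
Fix $h\ne0$, and let $dP_t=(1+tg)\,dP$ with $t=h/\sqrt n$.

\medskip\noindent\emph{Step 1: The perturbation stays in the model.}
Since $g$ is bounded and has mean zero, $P_t$ is a probability distribution for large $n$. It reweights the distribution of $(W,A)$ by $1+tE(g\mid W,A)=1+tu_W$, a function of $W$ alone. The distribution of $A$ given $W$ is thus unchanged. So $P_t$ satisfies Assumption~\ref{a1}, and $\Delta(P_t)=E\{(1+tg)Z\}=\Delta+tb_k$. By \eqref{eq:regular}, the statistic $T_n=\sqrt n(\widehat\Delta-\Delta)$ satisfies
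\begin{equation}
T_n\dto T\ \text{ under }P,\qquad T_n\dto T+hb_k\ \text{ under }P_t. \label{eq:shift}
\end{equation}

\medskip\noindent\emph{Step 2: Second moment of the likelihood ratio.}
The likelihood ratio $\Lambda_n$ of the observed data, for $P_t$ against $P$, is the conditional expectation of $\prod_i\{1+tg(X_i)\}$ given those data. Given $C$, the $X_i$ are independent with distribution $P$, by Assumption~\ref{a2}. By Assumption~\ref{a3}, each participant reveals $(W,A)$, $(W,A,L)$, or all of $X$. Conditioning therefore deletes the unobserved increments from $g$:
\[
\Lambda_n=\prod_{i=1}^n(1+ts_i),\qquad
s_i=u_{W,i}+\frac{C_i^L}{p_l}u_{L,i}+\frac{C_i^Y}{p_y}u_{Y,i}.
\]
Given $C$, the $s_i$ are independent, and each is a sum of uncorrelated terms with mean zero. Using $1+x\le e^x$, we get
\[
E(\Lambda_n^2\mid C)=\prod_{i=1}^n\{1+t^2E(s_i^2\mid C)\}
\le\exp\Big[h^2\Big\{E(u_W^2)+\frac{n_l}{n}\frac{E(u_L^2)}{p_l^2}+\frac{n_y}{n}\frac{E(u_Y^2)}{p_y^2}\Big\}\Big].
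\]
The right side is bounded uniformly in $n$ and tends to $e^{h^2V_k}$ in probability. Since $E(\Lambda_n)=1$,
\begin{equation}
\limsup_{n\to\infty}E\{(\Lambda_n-1)^2\}\le e^{h^2V_k}-1. \label{eq:chi}
\end{equation}

\medskip\noindent\emph{Step 3: The Cauchy--Schwarz inequality.}
For every bounded continuous function $f$,
\[
\{E_{P_t}f(T_n)-Ef(T_n)\}^2=\big[E\{f(T_n)(\Lambda_n-1)\}\big]^2\le E\{f(T_n)^2\}\,E\{(\Lambda_n-1)^2\}.
\]
Letting $n\to\infty$ and using \eqref{eq:shift} and \eqref{eq:chi} gives
\[
\{Ef(T+hb_k)-Ef(T)\}^2\le E\{f(T)^2\}\,(e^{h^2V_k}-1).
\]
Take $f(x)$ to be $x-E(T)$ clipped to $[-M,M]$, and let $M\to\infty$. By dominated convergence, $h^2b_k^2\le\var(T)(e^{h^2V_k}-1)$. Dividing by $h^2$ and letting $h\to0$ gives
\[
b_k^2\le\var(T)\,V_k.
\]

Finally, let $k\to\infty$. Conditional expectation is a contraction in $L^2(P)$, so $u_j\to U_j$ in $L^2(P)$ for $j=W,L,Y$. Since $E(U_jZ)=v_j$, both $b_k$ and $V_k$ tend to $V$, by \eqref{eq:Vshort}. Hence $V^2\le\var(T)\,V$, and so $V\le\var(T)$.
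\end{proof}

\subsection{Proof of Theorem \ref{thm:main}} \label{app:main}

\begin{proof}
Given $C$ and the arm assignments, the measured primary outcomes form two independent random samples, from the distributions of $Y$ given $A=1$ and given $A=0$. Each sample size divided by $n$ tends to $p_y/2$ in probability. By the central limit theorem, the unadjusted estimator has asymptotic variance $2S/p_y$. An efficient estimator attains the bound $V$ of Lemma~\ref{lem:bound}. By \eqref{eq:Vshort} and \eqref{eq:v},
\[
\frac1{\are}=\frac{p_yV}{2S}=\frac{p_y}{2}\gamma+\frac{p_y}{p_l}R^2_{L\mid W}+1-R^2_W-R^2_{L\mid W},
\]
which is \eqref{eq:are}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:attain}} \label{app:attain}

\begin{proof}
With the regression functions fixed, the formulas \eqref{eq:explicit} sum to $Z-\Delta$ at every point. Since $Q_n$ satisfies Assumption~\ref{a1}, we have $E_{Q_n}(U_A)=0$, and hence $\Delta(Q_n)=\Delta+E_{Q_n}(U_W+U_L+U_Y)$. Write $\bar U_j=U_j-E_{Q_n}(U_j)$. On the event $n_y>0$, whose probability tends to one,
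\begin{equation}
\sqrt n\{\widehat\Delta^*-\Delta(Q_n)\}
=\frac1{\sqrt n}\sum_{i=1}^n\Big(\bar U_{W,i}+\frac n{n_l}C_i^L\bar U_{L,i}+\frac n{n_y}C_i^Y\bar U_{Y,i}\Big). \label{eq:linear}
\end{equation}

First let $C$ be nonrandom. The summands are then independent with mean zero, and their squares are uniformly integrable, which gives Lindeberg's condition. By convergence in total variation and uniform integrability, the covariance matrix of $(U_W,U_L,U_Y)$ under $Q_n$ tends to $\mathrm{diag}(v_W,v_L,v_Y)$. The variance of \eqref{eq:linear} therefore tends to $V$, and the Lindeberg--Feller theorem gives the limit $N(0,V)$.

For random $C$, the conditional distribution of \eqref{eq:linear} depends on $C$ only through $(n_l,n_y)$. We have shown that it tends to $N(0,V)$ along every sequence with $(n_l/n,n_y/n)\to(p_l,p_y)$. It therefore does so in probability, and bounded convergence removes the conditioning.

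Lastly, take $Q_n=P$. The sums $n^{-1/2}\sum_iC_i^LU_{L,i}$ and $n^{-1/2}\sum_iC_i^YU_{Y,i}$ have bounded second moments. Replacing $n/n_l$ and $n/n_y$ by $1/p_l$ and $1/p_y$ thus changes \eqref{eq:linear} by $o_P(1)$, which proves asymptotic linearity.
\end{proof}

\subsection{Unequal Allocation and the Treatment Specific Mean} \label{app:general}

Section~\ref{app:bound} uses two facts about the estimand and the full-data model. The estimand is the mean of a fixed square-integrable function $Z$ of $X$, and the model constrains only the distribution of $A$ given $W$. So if $P(A=a\mid W)=\pi_a\in(0,1)$, the bound \eqref{eq:Vshort} holds with the same proof for the appropriate $Z$.

For $\Delta$, take $Z=\{A/\pi_1-(1-A)/\pi_0\}Y$. This gives \eqref{eq:V} with the factor $2$ replaced by $1/\pi_a$ inside each sum. For $E_a(Y)$, take $Z=\mathbf 1(A=a)Y/\pi_a$. This gives the bound
\[
\var\{E_a(Y\mid W)\}+\frac{\var_a\{E_a(Y\mid L,W)-E_a(Y\mid W)\}}{\pi_ap_l}+\frac{\var_a\{Y-E_a(Y\mid L,W)\}}{\pi_ap_y}.
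\]
These are the bounds in Sections H.5 and F, respectively, of the Supplementary Material of \citet{QRQ}.

\end{document}
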